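# Block Length Thresholds and Capacity Results for Arbitrarily Varying Channels under Block-Restricted Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider deterministic codes under the maximum error criterion for a finite Arbitrarily Varying Channel (AVC) whose jammer must hold its state during blocks of $J$ channel uses. For AVCs with pairwise distinct rows, Arendt, Nötzel and Boche obtained a positive rate, of at most one bit per block, when $J\ge|\mathcal X||\mathcal S|(|\mathcal Y|-1)$. Here $\mathcal X,\mathcal S,\mathcal Y$ are the input, state and output alphabets. Under the same assumption on the rows, we prove that the capacity is positive for every $J\ge4$, whatever the alphabets, and that the constant 4 is optimal. Under this assumption we also determine the capacity exactly for every $J\ge2|\mathcal S|-1$. For every finite AVC, the capacity tends to the compound capacity as $J$ grows. If the latter is attained by an input distribution of full support, we find the coefficient of the $(\log J)/J$ term. Finally, we treat unsynchronized jammers. For binary-input AVCs whose compound capacity is positive and smaller than the capacity of each single state, the gap to the compound capacity has order $1/J$ with synchronization and order $J^{-2/3}$ without it.

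***Index Terms—*** Arbitrarily varying channel, block-restricted jamming, maximum error, compound channel, synchronization.

## I. Introduction

A radio link in a shared frequency band, such as a direct link between two vehicles, is exposed to transmitters that it can neither predict nor control. Such interference often changes more slowly than the link's own symbols. For safety-related traffic, where every message needs an error guarantee, this raises two questions. How slowly must the interference change for reliable communication to be possible, and which rates can then be reached?

The standard model for unknown interference is the Arbitrarily Varying Channel (AVC) of Blackwell et al. [1], in which a jammer selects the channel state. Kiefer and Wolfowitz [2] characterized the AVCs on which deterministic codes achieve a positive rate under the maximum error criterion. Finding the capacity is harder, since it includes Shannon's zero-error problem [3]. Ahlswede and Wolfowitz [4] solved the case of binary outputs, and Ahlswede [5] the case in which no two inputs can be confused. Csiszár and Körner [6] extended the latter result to a general lower bound.

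Block-restricted jamming was introduced by Arendt, Nötzel and Boche [7], who studied spatial diversity in [8]. The main result of [7] is its Theorem 3. It assumes that different input-state pairs produce different output distributions and that $J\ge|\mathcal X||\mathcal S|(|\mathcal Y|-1)$. Repetition coding followed by a binary quantizer then gives a positive rate, which cannot exceed $(\log2)/J$. That paper also gives an upper bound, and it leaves unsynchronized jammers for later study. More recently, Razeghi [9] treated state sequences with few switches, under average error and when the uniform input is optimal for every state.

Under the channel assumption of [7], we replace its block length by the optimal constant 4. We also replace its lower bound by the exact capacity, in a range of $J$ that contains the range of [7]. We then study convergence to the compound capacity and show that the rate of convergence can depend on synchronization.

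Several tools come from earlier work. Our positivity test adapts the collision statistic used in distribution testing [10]. The exact formula combines the coding theorem of [5], [6] with a variant of the fact that $2m-1$ observations identify a mixture of $m$ separated product distributions [11]–[13]. In the asymptotic analysis, the use of Bayes' rule with anti-concentration, and of Marton's inequality, follows the study of fixed types by Tang and Polyanskiy [14]. Shifting the input type to balance several states is an idea from [15].

**Outline of the paper.** Section II defines the jamming models. Section III gives capacity bounds for a general AVC in terms of its number of states. Section IV contains the positivity threshold and the capacity formula. Section V treats long blocks, with and without synchronization. Lemmas 2–5 are proved in the Appendix.

## II. Notation, Codes and Jamming Models

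All alphabets are finite, $|\mathcal X|\ge2$, logarithms are natural, and $[n]:=\{1,\dots,n\}$. We write $\mathcal P(\mathcal X)$ for the distributions on $\mathcal X$ and $\mathcal C(\mathcal X,\mathcal Y)$ for the channels from $\mathcal X$ to $\mathcal Y$. Distributions and functions are viewed as vectors with the standard scalar product, and $\delta_x$ is the point mass at $x$.

A channel $V$ has rows $V(x)\in\mathcal P(\mathcal Y)$. For an input distribution $p$, the output distribution is $pV$ and the mutual information is $I(p;V)$. Relative entropy is denoted by $D(\cdot\|\cdot)$. The vector of letter counts of a word $x^n$ is $N(x^n):=\sum_i\delta_{x_i}$. Unless stated otherwise, the positive constants $c,K$ and the constants in $O(\cdot)$ depend only on the channel. They may change from line to line.

**Definition 1 (AVC).** An AVC is a family $\mathcal W=(W_s)_{s\in\mathcal S}$ of channels in $\mathcal C(\mathcal X,\mathcal Y)$. Input $x^n$ and state sequence $s^n$ produce the output law $W_{s^n}(x^n):=\bigotimes_iW_{s_i}(x_i)$. The AVC has *distinct rows* if $W_s(x)\ne W_t(x')$ whenever $(x,s)\ne(x',t)$.

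**Definition 2 (Maximum Error Capacity).** A code of length $n$ assigns to each message a codeword in $\mathcal X^n$ and a decoding set in $\mathcal Y^n$, the decoding sets being disjoint. Its maximum error is the largest error probability over all messages and all admissible state sequences. The capacity is the supremum of the rates achievable with maximum error tending to zero as $n\to\infty$. If all state sequences are admissible, it is denoted by $C(\mathcal W)$.

**Definition 3 (Restricted Jammers).** An index $i$ is a *switch time* of $s^n$ if $s_i\ne s_{i+1}$. We consider three classes of admissible sequences.

1. *Block-restricted:* all switch times are multiples of $J$. The capacity is $C_J$.
2. *Shifted:* all switch times are congruent modulo $J$. The capacity is $C_J^{\rm sh}$.
3. *Slow:* any two switch times differ by at least $J$. The capacity is $C_J^{\rm sl}$.

The quantity $C_J$ is $C^{\max}_{\mathrm d,J}(\mathcal W)$ in the notation of [7]. The shifted jammer uses a block grid unknown to sender and receiver, and the slow jammer uses no grid. Grouping symbols into blocks gives
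$$C_J=\tfrac1J\,C(\mathcal W^J),\qquad \mathcal W^J:=(W_s^{\otimes J})_{s\in\mathcal S}.$$
Constant state sequences are always admissible. The converse for compound channels [16] therefore yields
$$C_J^{\rm sl}\le C_J^{\rm sh}\le C_J\le C_\infty:=\max_{p\in\mathcal P(\mathcal X)}\min_{s\in\mathcal S}I(p;W_s).\tag{1}$$

## III. Confusability and Maximum Error Capacity

In this section $\mathcal V=(V_s)$ is an arbitrary AVC with $M$ states. In the applications its inputs will be whole blocks.

**Definition 4 (Confusability).** Inputs $x,x'$ are *confusable*, written $x\sim x'$, if there are state distributions $\lambda,\lambda'$ with $\sum_s\lambda_sV_s(x)=\sum_s\lambda'_sV_s(x')$. In particular, $x\sim x$.

For a channel $T$ from inputs to states, let $V_T(x):=\sum_sT(s|x)V_s(x)$. Define
$$I_*(p):=\min_TI(p;V_T),\qquad R(\mathcal V):=\max_pI_*(p).$$
Let $I_\sim(p)$ be the minimum of $I(X;X')$ over all pairs with both marginals equal to $p$ and with $X\sim X'$ almost surely. We use the following published results.

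**Lemma 1 (Positivity [2] and Coding Theorem [6]).** *We have $C(\mathcal V)>0$ if and only if some two inputs are not confusable. Moreover,*
$$\max_p\min\{I_*(p),I_\sim(p)\}\le C(\mathcal V)\le R(\mathcal V).$$

The next lemma shows that these two bounds differ by at most $\log M$, however large the input and output alphabets are.

**Lemma 2 (Few States).** *We have*
$$R(\mathcal V)-\log M\le C(\mathcal V)\le R(\mathcal V).\tag{2}$$
*For every input distribution $\mu$,*
$$C(\mathcal V)\ge\min_{x\in\operatorname{supp}\mu}\ \min_sD(V_s(x)\|\mu V_s)-3\log M.\tag{3}$$
*For every nonempty set $\mathcal S'$ of states and all output distributions $(Q_s)_{s\in\mathcal S'}$,*
$$C(\mathcal V)\le\max_x\min_{s\in\mathcal S'}D(V_s(x)\|Q_s)+\log M.\tag{4}$$

## IV. Block-Restricted Jamming

We first determine the block length that guarantees a positive rate.

**Theorem 1 (Optimal Threshold for Positivity).**

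*(a) Let $A\subset\mathcal X$ be a nonempty set on which none of the maps $x\mapsto W_s(x)$ is constant. Then $C_J\ge C_J^{\rm sh}>0$ for every $J\ge2|A|$. In particular, this holds for every $J\ge4$ if $\mathcal W$ has distinct rows, and for every $J\ge2|\mathcal X|$ if $C_\infty>0$.*

*(b) Both thresholds are optimal. For every input alphabet there is a binary-output AVC with distinct rows and $C_1=C_2=C_3=0$. There is also a binary-output AVC with $C_\infty>0$ and $C_J=0$ for all $J<2|\mathcal X|$.*

**Remark 1.** Repetition coding cannot give a threshold independent of $|\mathcal S|$. The $d$-th finite difference of a polynomial of degree less than $d$ vanishes. Hence, for $d>J$,
$$\sum_{j\text{ even}}\binom dj\operatorname{Ber}(j/d)^{\otimes J}=\sum_{j\text{ odd}}\binom dj\operatorname{Ber}(j/d)^{\otimes J}.\tag{5}$$
Take $\mathcal X=\{0,1\}$, $\mathcal S=\{0,\dots,m-1\}$ and $W_s(x)=\operatorname{Ber}\big(\frac{2s+x}{2m-1}\big)$. The rows are distinct, but (5) makes the two constant blocks confusable for every $J\le2m-2$. The proof below uses the blocks $0000$ and $0101$ instead.

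*Proof of Theorem 1.* (a) Put $k=|A|$. We compare a constant word with a word that runs cyclically through $A$. For the window of positions $i+1,\dots,i+2k$, define the bounded statistic
$$Z_i:=\sum_{j=2}^k\big\langle\delta_{Y_{i+j}}-\delta_{Y_{i+1}},\ \delta_{Y_{i+k+j}}-\delta_{Y_{i+k+1}}\big\rangle.$$
Fix the input word and a shifted state sequence. The outputs are then independent, so $\mathbb EZ_i$ is obtained by replacing each $\delta_{Y_l}$ with $W_{s_l}(x_l)$.

Since $J\ge2k$, the state changes at most once inside a window. It is therefore constant on one of the two halves. For the constant word this gives $\mathbb EZ_i=0$ for every $i$.

Choose $\rho$ such that all switch times are congruent to $\rho$ modulo $J$. If $i\equiv\rho$, the state is constant on the whole window. For the cyclic word we then have
$$\mathbb EZ_i\ge\gamma:=\min_s\min_{a\in A}\sum_{a'\in A}\|W_s(a')-W_s(a)\|_2^2>0.$$

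Let both words have length $n_0=(h+1)J$, and consider the event
$$\max_{0\le r<J}\ \frac1h\sum_{l=0}^{h-1}Z_{r+lJ}>\frac\gamma2.$$
Each sum uses disjoint windows and thus has independent terms. By Chebyshev's inequality, for large $h$ the event has probability at most $1/3$ for the constant word and at least $2/3$ for the cyclic word. Both bounds hold for every shifted state sequence, and hence for mixtures of such sequences.

Let $\mathcal V$ be the AVC with inputs $\mathcal X^{n_0}$ whose states are the shifted sequences of length $n_0$. The two words are not confusable in $\mathcal V$. Every segment of a shifted sequence is shifted, so Lemma 1 gives $C_J^{\rm sh}\ge C(\mathcal V)/n_0>0$.

If the rows are distinct, any two letters form a suitable set $A$. If $C_\infty>0$, we can take $A=\mathcal X$.

(b) For $\theta\in[-1,1]^{\mathcal X}$, let $W_\theta$ be the channel with outputs $\pm1$ whose output has mean $\theta_x$ on input $x$.

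For the second example, use the states $\theta=\pm\delta_a$, $a\in\mathcal X$. No state has all its rows equal, so $C_\infty>0$. In a word of length $J<2|\mathcal X|$, some letter $a$ occurs at most once. Mixing the states $\pm\delta_a$ equally makes the output uniform on $\{\pm1\}^J$. All words are thus confusable, and $C_J=0$.

For the first example, recall that a law on $\{\pm1\}^3$ is determined by the moments $\mathbb E\prod_{i\in I}Y_i$, $\emptyset\ne I\subset[3]$. For a word $\mathbf x\in\mathcal X^3$ and state $\theta$, these moments are the monomials $\prod_{i\in I}\theta_{x_i}$. Let $m_{\mathbf x}(\theta)$ be the vector listing each distinct such monomial once. Let $U$ be uniform on $(-\frac12,\frac12)$, and let $\tau_{\mathbf x}$ be the vector with entry $\mathbb EU^j$ at each monomial of degree $j$.

We claim that $\tau_{\mathbf x}$ is an interior point of the convex hull of $m_{\mathbf x}((-1,1)^{\mathcal X})$. Choose a letter $a$ such that every other letter occurs at most once in $\mathbf x$. Set $\Theta_a=U$ and $\Theta_b=U+U_b$ for $b\ne a$, where the $U_b$ are independent copies of $U$. Conditioning on $U$ shows that $\mathbb E\,m_{\mathbf x}(\Theta)=\tau_{\mathbf x}$.

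If the claim were false, some nonzero linear functional $\ell$ would satisfy $\ell(m_{\mathbf x}(\theta))\ge\ell(\tau_{\mathbf x})$ on $(-1,1)^{\mathcal X}$. Equality would then hold almost surely at $\theta=\Theta$. This is impossible, because $\Theta$ has a density and $\ell\circ m_{\mathbf x}$ is a nonconstant polynomial.

Consequently there is a finite set $\mathcal S\subset(-1,1)^{\mathcal X}$ such that, for every $\mathbf x$, the point $\tau_{\mathbf x}$ is interior to the convex hull of $m_{\mathbf x}(\mathcal S)$. This property survives small perturbations of $\mathcal S$. We may therefore take all the numbers $\theta_x$, $\theta\in\mathcal S$, $x\in\mathcal X$, to be different. The resulting AVC has distinct rows. For every word of length 3, some mixture of states produces the output law with moments $\mathbb EU^{|I|}$. Taking marginals gives a common output law for lengths 1 and 2 as well. Lemma 1 yields $C_1=C_2=C_3=0$. ∎

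We turn to the value of the capacity. For $T\in\mathcal C(\mathcal X^J,\mathcal S)$, write $W_T^J(x^J):=\sum_sT(s|x^J)W_s^{\otimes J}(x^J)$.

**Theorem 2 (Capacity Formula).**

*(a) If $\mathcal W$ has distinct rows and $J\ge2|\mathcal S|-1$, then*
$$C_J=\frac1J\max_{p\in\mathcal P(\mathcal X^J)}\ \min_{T\in\mathcal C(\mathcal X^J,\mathcal S)}I(p;W^J_T).\tag{6}$$

*(b) For every AVC and every $J$, the right side of (6) lies between $C_J$ and $C_J+(\log|\mathcal S|)/J$.*

*(c) For every $J$, there is an AVC with distinct rows and $|\mathcal S|=J+2$ for which (6) fails.*

**Remark 2.** Distinct rows force $|\mathcal Y|\ge2$, so $|\mathcal X||\mathcal S|(|\mathcal Y|-1)\ge2|\mathcal S|$. Thus (6) gives the capacity wherever the lower bound of [7, Theorem 3] applies. It is an optimization over a single block. By (c), the threshold in (a) is optimal up to a factor of about two.

*Proof of Theorem 2.* (a) Suppose that two different words $\mathbf x,\mathbf x'\in\mathcal X^J$ satisfy
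$$\sum_t\lambda_tW_t^{\otimes J}(\mathbf x)=\sum_t\lambda'_tW_t^{\otimes J}(\mathbf x').\tag{7}$$
Fix $s$ with $\lambda_s>0$. Apart from $W_s^{\otimes J}(\mathbf x)$, there are $2|\mathcal S|-1\le J$ product distributions in (7). Assign a different position to each of them, giving $W_s^{\otimes J}(\mathbf x')$ a position at which the two words differ.

At its assigned position $i$, each of these products has a factor different from $W_s(x_i)$, because the rows are distinct. Two different probability vectors are linearly independent. Hence some function $f_i:\mathcal Y\to\mathbb R$ has mean 0 under that factor and mean 1 under $W_s(x_i)$. Put $f_i=1$ at the unassigned positions. Taking the expectation of $\prod_if_i(y_i)$ on both sides of (7) gives $\lambda_s=0$, a contradiction.

So no two different inputs of $\mathcal W^J$ are confusable. It follows that $I_\sim(p)=H(p)\ge I_*(p)$ for every $p$, and Lemma 1 gives (6).

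(b) Apply (2) to $\mathcal W^J$.

(c) Let $\mathcal X=\mathbb Z_5$, $\mathcal S=\{0,\dots,J+1\}$ and $\mathcal Y=\mathbb Z_5\times\{0,1\}$. The first output component is $x$ for even $s$ and $x+1$ for odd $s$. The second has law $\operatorname{Ber}(s/(J+1))$. The rows are distinct. Any output block is compatible with at most two input blocks, so the uniform input gives $R(\mathcal W^J)\ge J\log5-\log2$.

By (5) with $d=J+1$, every block $\mathbf x$ is confusable with $\mathbf x+(1,\dots,1)$. These pairs form $5^{J-1}$ disjoint pentagons. If two codewords are confusable in every block, independent mixing of states across the blocks gives them the same output law. The maximum error is then at least $1/2$.

A code of $k$ blocks with smaller error is thus an independent set in the $k$-th strong power of this graph. That power consists of $5^{k(J-1)}$ copies of the $k$-th power of a pentagon, and each copy has independence number at most $5^{k/2}$ [17]. Hence $JC_J\le J\log5-\log\sqrt5<R(\mathcal W^J)$. ∎

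## V. Long Blocks and Unsynchronized Jamming

If $C_\infty=0$, all the capacities in (1) vanish. We therefore assume $C_\infty>0$ and fix a distribution $p$ attaining $C_\infty$.

Suppose for the following definitions that $p$ has full support. Put
$$q_s:=pW_s,\qquad g_s(x):=D(W_s(x)\|q_s)-C_\infty,$$
so that $\langle p,g_s\rangle=I(p;W_s)-C_\infty\ge0$. Let
$$\Lambda:=\Big\{\alpha\in\mathcal P(\mathcal S):\sum_s\alpha_sg_s=0\Big\}.$$

This polytope is nonempty. Indeed, the minimax theorem gives an $\alpha$ for which $\sum_s\alpha_sI(\cdot\,;W_s)$ has maximum $C_\infty$. The maximum is attained at the interior point $p$. Differentiating there shows that $\sum_s\alpha_sg_s$ is constant, and its $p$-mean is zero.

Let $\mathcal S^*$ be the union of the supports of the members of $\Lambda$. By convexity, some $\alpha^0\in\Lambda$ has support $\mathcal S^*$. Taking $p$-means in $\sum_s\alpha^0_sg_s=0$ shows that $\langle p,g_s\rangle=0$ for $s\in\mathcal S^*$.

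**Definition 5 (Logarithmic Coefficient).** Let $\mathcal G:=\operatorname{span}\{g_s:s\in\mathcal S^*\}$. Let $\mathcal L_s$ be the space of functions $\phi:\mathcal X\to\mathbb R$ such that $\phi(x)=\phi(x')$ whenever the supports of $W_s(x)$ and $W_s(x')$ intersect. Set
$$d_s:=\dim(\mathcal G\cap\mathcal L_s),\qquad\beta:=\frac12\max_{\alpha\in\Lambda}\sum_s\alpha_sd_s.$$

The space $\mathcal L_s$ consists of the functions of the input that can be computed without error from the output of $W_s$.

**Theorem 3 (Synchronized Jammer).**

*(a) If $p$ has full support, then as $J\to\infty$,*
$$\beta\log J-O(\log\log J)\le J(C_\infty-C_J)\le\beta\log J+O(1).$$

*(b) For every AVC, $C_\infty-C_J=O((\log J)/J)$. If all transition probabilities are positive, or if $|\mathcal X|=2$, then $C_\infty-C_J=O(1/J)$.*

**Remark 3.** The logarithmic term does occur. Let $\mathcal X=\mathcal S=[3]$, and let the output indicate whether $x=s$. Then $p$ is uniform, $g_s=(\delta_s-\frac13)\log2$ and $d_s=1$ for every $s$. Hence $\beta=\frac12$.

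The proof uses a special case of Esseen's concentration bound [18].

**Lemma 3 (Anti-Concentration).** *Let $\xi_1,\xi_2,\dots$ be i.i.d. random vectors with finite support and covariance of rank $d$. The probability that $\xi_1+\dots+\xi_k$ lies in a given ball of radius $b$ is at most $Kk^{-d/2}$, where $K$ depends only on $b$ and the law of $\xi_1$.*

We also record two elementary facts. First, if $\alpha$ is a distribution and $\sum_t\alpha_tu_t=0$, then
$$\min_{t\in\operatorname{supp}\alpha}u_t\le-\alpha_s|u_s|\qquad\text{for every }s\in\operatorname{supp}\alpha.\tag{8}$$
This is clear if $u_s\le0$. Otherwise, the minimum $m\le0$ satisfies $0\ge\alpha_su_s+(1-\alpha_s)m\ge\alpha_su_s+m$.

Second, let $\mu$ be $p^{\otimes J}$ conditioned on a nonempty set $E\subset\mathcal X^J$. For a state sequence $\mathbf s$, let $\pi_{\mathbf s}(\mathbf y)$ be the posterior probability of $E$ given the output $\mathbf y$ of $W_{\mathbf s}$, under the prior $p^{\otimes J}$. Bayes' rule gives, for $\mathbf x\in E$,
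$$D(W_{\mathbf s}(\mathbf x)\|\mu W_{\mathbf s})=JC_\infty+\sum_ig_{s_i}(x_i)+\log p^{\otimes J}(E)+\mathbb E\log\frac1{\pi_{\mathbf s}(\mathbf Y)},\tag{9}$$
where $\mathbf Y$ has law $W_{\mathbf s}(\mathbf x)$ (cf. [14, Proposition 3]). The last term is nonnegative.

*Proof of Theorem 3.* (a) *Step 1: the input set.* Let $\mathcal S_0:=\{s:\langle p,g_s\rangle=0\}\supset\mathcal S^*$. By Farkas' lemma, a system $\langle z,g_s\rangle\ge b_s$, $s\in\mathcal S_0$, has a solution $z\in\mathbb R^{\mathcal X}$ whenever $\sum_s\alpha_sb_s\le0$ for all $\alpha\in\Lambda$. Subtracting a multiple of $p$ makes the coordinates of the solution sum to zero. We thus obtain vectors $z,v$, each with coordinate sum zero, such that
$$\langle z,g_s\rangle\ge\tfrac{d_s}2-\beta\ \text{ and }\ \langle v,g_s\rangle\ge0\quad(s\in\mathcal S^*),\qquad\langle v,g_s\rangle\ge1\quad(s\in\mathcal S_0\setminus\mathcal S^*).$$
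Averaging with $\alpha^0$ shows that $\langle v,g_s\rangle=0$ on $\mathcal S^*$.

Let $r=\dim\mathcal G$, and let $\mathcal U$ be the space of vectors orthogonal to $\mathcal G$ and to the constants. Members of $\mathcal G$ have $p$-mean zero, so $\dim\mathcal U=|\mathcal X|-1-r$. Choose a ball $\mathcal B$ in $\mathcal U$ around $v$, so small that $\langle u,g_s\rangle\ge\frac12$ for all $u\in\mathcal B$ and $s\in\mathcal S_0\setminus\mathcal S^*$. Define
$$E:=\big\{\mathbf x\in\mathcal X^J:\ \|N(\mathbf x)-Jp-z\log J-\sqrt J\,u\|_\infty\le1\text{ for some }u\in\mathcal B\big\}.$$

The set $\sqrt J\,\mathcal B$ contains at least $cJ^{(|\mathcal X|-1-r)/2}$ points at mutual $\ell_\infty$-distance at least 3. Every real vector with coordinate sum $J$ is within distance 1 of an integer vector with the same sum. For large $J$, at least that many different count vectors therefore occur in $E$. Each is within $O(\sqrt J)$ of $Jp$, so by Stirling's formula it has probability at least $cJ^{-(|\mathcal X|-1)/2}$. Hence
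$$\log p^{\otimes J}(E)\ge-\tfrac r2\log J-O(1).\tag{10}$$

*Step 2: achievability.* Fix $\mathbf x\in E$ and a constant state $s$. If $s\notin\mathcal S^*$, then $\langle N(\mathbf x),g_s\rangle\ge c\sqrt J$ for large $J$. By (10), the divergence in (9) is then at least $JC_\infty$.

Now let $s\in\mathcal S^*$. By the definition of $E$,
$$\langle N(\mathbf x),g_s\rangle\ge(\tfrac{d_s}2-\beta)\log J-O(1).\tag{11}$$
Let $\chi:\mathcal X\to\mathbb R^r$ list a basis of $\mathcal G$. As a word ranges over $E$, the sum of $\chi$ over its letters stays in a single ball of radius $O(1)$.

Let $c_0$ be half the smallest positive entry of $q_s$. Call $\mathbf y$ *good* if every letter of $\operatorname{supp}q_s$ occurs in it at least $c_0J$ times. By Chebyshev's inequality, $\mathbf Y$ is good with probability $1-O(1/J)$, uniformly in $\mathbf x\in E$.

Under the posterior given a good $\mathbf y$, the inputs $X_i$ are independent, and $X_i$ has support $\{x:W_s(y_i|x)>0\}$. Form $\lfloor c_0J\rfloor$ disjoint groups of positions, each containing one occurrence of every letter of $\operatorname{supp}q_s$. The sums of $\chi(X_i)$ over these groups are i.i.d., with a law that does not depend on $J$ or $\mathbf y$.

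Such a sum has variance zero in a direction $a\in\mathbb R^r$ exactly when $\langle a,\chi(\cdot)\rangle$ is constant on each posterior support. This means that $\langle a,\chi(\cdot)\rangle\in\mathcal L_s$. The covariance therefore has rank $r-d_s$. Conditioning on the inputs outside the groups and applying Lemma 3 gives $\pi_s(\mathbf y)\le KJ^{-(r-d_s)/2}$. Since $\pi_s\le1$ everywhere,
$$\mathbb E\log\frac1{\pi_s(\mathbf Y)}\ge\frac{r-d_s}2\log J-O(1).\tag{12}$$
Inserting (10)–(12) in (9) gives the lower bound $JC_\infty-\beta\log J-O(1)$. By (3), applied to $\mathcal W^J$, a lower bound of the same form holds for $JC_J$.

*Step 3: converse.* For $s\in\mathcal S^*$, let $\phi_s:\mathcal X\to\mathbb R^{d_s}$ list a basis of $\mathcal G\cap\mathcal L_s$. There is a function $\psi_s$ on $\mathcal Y$ with $\psi_s(y)=\phi_s(x)$ whenever $W_s(y|x)>0$. Put $\eta=1/\log J$ and
$$Q_s(\mathbf y):=\frac1{\zeta_s}\,q_s^{\otimes J}(\mathbf y)\exp\Big(-\eta\Big\|\sum_i\psi_s(y_i)\Big\|_2\Big),$$
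where $\zeta_s$ normalizes. Under $p$, the coordinates of $\phi_s$ are centered and linearly independent, so their covariance has rank $d_s$. Covering $\mathbb R^{d_s}$ by unit cubes and applying Lemma 3 gives $\zeta_s\le KJ^{-d_s/2}\eta^{-d_s}$.

Fix any $\mathbf x\in\mathcal X^J$. Put $u_s=\langle N(\mathbf x),g_s\rangle$ and $\bar u=\max_{s\in\mathcal S^*}|u_s|$. The coordinates of $\phi_s$ lie in $\mathcal G$, so $\|\sum_i\phi_s(x_i)\|_2\le K_1\bar u$ for a constant $K_1$. Thus, for $s\in\mathcal S^*$,
$$D(W_s^{\otimes J}(\mathbf x)\|Q_s)\le JC_\infty+u_s+K_1\eta\bar u-\tfrac{d_s}2\log J+O(\log\log J).\tag{13}$$

By (8) with $\alpha^0$, some $t\in\mathcal S^*$ has $u_t\le-c_1\bar u$, where $c_1=\min_{s\in\mathcal S^*}\alpha_s^0$. Let $\alpha\in\Lambda$ attain $\beta$. Put $\omega=K_1\eta/c_1$, which is at most 1 for large $J$, and average (13) with the weights $(1-\omega)\alpha+\omega\delta_t$. We have $\sum_s\alpha_su_s=0$, $\omega u_t+K_1\eta\bar u\le0$ and $\omega\log J=O(1)$. Therefore
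$$\min_{s\in\mathcal S^*}D(W_s^{\otimes J}(\mathbf x)\|Q_s)\le JC_\infty-\beta\log J+O(\log\log J),$$
uniformly in $\mathbf x$. Now (4) completes the proof of (a).

(b) Deleting the letters outside $\operatorname{supp}p$ preserves $C_\infty$ and does not increase $C_J$. So (a) gives the first claim. If all transition probabilities are positive, each $\mathcal L_s$ consists of the constants, and $\beta=0$.

If $|\mathcal X|=2$, then $p$ has full support because $C_\infty>0$. Suppose that $d_s>0$ for some $s\in\mathcal S^*$. The two rows of $W_s$ then have disjoint supports, so $C_\infty=I(p;W_s)=H(p)$. This forces disjoint supports in every state. Then $p$ is uniform and every $g_t$ vanishes, contradicting $d_s>0$. Hence $\beta=0$ here too. ∎

The input set in this proof controls the letter counts only at block boundaries. An unsynchronized jammer can also exploit fluctuations inside a block, and this can change the order of the loss.

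**Theorem 4 (Unsynchronized Jammer).**

*(a) For every AVC, $C_J^{\rm sh}\ge C_J^{\rm sl}\ge C_\infty-O(J^{-2/3})$.*

*(b) Suppose that $p$ has full support, that each $W_s$ has linearly independent rows, and that $C_\infty<\min_s\max_{p'}I(p';W_s)$. Then there is $c>0$ such that, for all large $J$,*
$$C_J\le C_\infty-c/J,\qquad C_J^{\rm sl}\le C_J^{\rm sh}\le C_\infty-cJ^{-2/3}.$$

**Remark 4.** For binary inputs, the first two assumptions of (b) follow from $C_\infty>0$. By Theorems 3 and 4, every binary-input AVC with $0<C_\infty<\min_s\max_{p'}I(p';W_s)$ therefore satisfies
$$C_\infty-C_J=\Theta(J^{-1}),\qquad C_\infty-C_J^{\rm sh}=\Theta(J^{-2/3}),\qquad C_\infty-C_J^{\rm sl}=\Theta(J^{-2/3}).$$
An example has two states: the Z-channel with crossover probability $\frac12$, and the same channel with its inputs exchanged.

The proof needs two lemmas. The first is a standard small-deviation estimate (cf. [19]). The second says that suppressing input fluctuations makes the output differ measurably from an i.i.d. sequence.

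**Lemma 4 (Balanced Prefixes).** *Let $p$ have full support. There is $K$ such that, for large $J$, the set*
$$E=\{x^J:\ \|N(x^k)-kp\|_\infty\le KJ^{1/3}\text{ for all }k\le J\}$$
*satisfies $p^{\otimes J}(E)\ge\exp(-KJ^{1/3})$.*

**Lemma 5 (Cost of Small Fluctuations).** *Let the channel $V$ have linearly independent rows, let $q=pV$, and let $g:\mathcal X\to\mathbb R$ satisfy $\langle p,g\rangle=0<\langle p,g^2\rangle$. There are $c,L_0>0$, depending only on $V,p,g$, with the following property.*

*Let $I_1,\dots,I_k\subset[n]$ have common size $L\ge L_0$, with no position in more than $2kL/n$ of these sets. Let $\epsilon_{a,i}\in\{\pm1\}$ be fixed signs. Then every random input $X^n$, with output $Y^n$ under $V^{\otimes n}$, satisfies*
$$\sqrt{\frac Ln\,D(P_{Y^n}\|q^{\otimes n})}+\frac1{k\sqrt L}\sum_{a=1}^k\mathbb E\Big|\sum_{i\in I_a}\epsilon_{a,i}\,g(X_i)\Big|\ge c.\tag{14}$$

*Proof of Theorem 4.* (a) After deleting unused letters, we may assume that $p$ has full support. Let $\mathcal V$ be the AVC with inputs $\mathcal X^J$ whose states are the sequences of length $J$ with at most one switch. It has at most $J|\mathcal S|^2$ states. Every block of a slow sequence is such a state, so $JC_J^{\rm sl}\ge C(\mathcal V)$.

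Take $E$ from Lemma 4. Let $\mathbf x\in E$, and let $\mathbf s$ equal $s$ up to position $k$ and $t$ afterwards. Then
$$\sum_ig_{s_i}(x_i)\ge k\langle p,g_s\rangle+(J-k)\langle p,g_t\rangle-O(J^{1/3})\ge-O(J^{1/3}).$$
Now (9) and (3) give $C(\mathcal V)\ge JC_\infty-O(J^{1/3})$.

(b) Fix $\alpha\in\Lambda$ and $\sigma\in\operatorname{supp}\alpha$, and write $g=g_\sigma$. If $g$ vanished identically, $W_\sigma$ would have capacity $C_\infty$, contrary to the assumption. So Lemma 5 applies to $W_\sigma$, $p$ and $g$.

Consider either the block-restricted or the shifted model. Let $\Delta$ be any number larger than the gap between $C_\infty$ and the capacity of that model. By Fano's inequality, for a sufficiently large multiple $n\ge4J$ of $J$, there is a code whose codeword $X^n$ for a uniform message satisfies
$$I(X^n;Y^n)\ge n(C_\infty-\Delta).\tag{15}$$
Because we use the maximum error, (15) holds for every rule that selects an admissible state sequence as a function of $X^n$. We use two kinds of rules. The constants below do not depend on $J$, $n$ or $\Delta$.

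First, let the state be constantly $t$, and call the output law $P_t$. Then
$$I(X^n;Y^n)=nC_\infty+\sum_i\mathbb Eg_t(X_i)-D(P_t\|q_t^{\otimes n}).$$
Averaging over $\alpha$ and using (15) gives
$$D(P_\sigma\|q_\sigma^{\otimes n})\le n\Delta/\alpha_\sigma.\tag{16}$$

Second, cut $[n]$ after each position congruent to $\rho$ modulo $J$. Every $\rho$ is allowed in the shifted model, and $\rho=0$ is allowed in the block-restricted model. There are at most $3n/J$ pieces. On each piece $B$, let the jammer use a state $t$ minimizing $g_t(B):=\sum_{i\in B}g_t(X_i)$.

Mutual information is at most the mean divergence of the conditional output law from any fixed law. Using the law $\bigotimes_B\big(|\mathcal S|^{-1}\sum_tq_t^{\otimes|B|}\big)$, and then (8), we obtain
$$I(X^n;Y^n)\le nC_\infty-\alpha_\sigma\sum_B\mathbb E|g_\sigma(B)|+\frac{3n}J\log|\mathcal S|.$$
Write $F_a:=\sum_{i=a+1}^{a+J}g(X_i)$ for $0\le a\le n-J$. Comparison with (15) yields
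$$\sum_{a\equiv\rho\ (\mathrm{mod}\ J)}\mathbb E|F_a|\le K\,\frac nJ\,(J\Delta+1).\tag{17}$$

In the block-restricted model, apply Lemma 5 to the $n/J$ blocks, with all signs positive. By (16) and (17),
$$c\le K\sqrt{J\Delta}+K(J\Delta+1)/\sqrt J.$$
Hence $J\Delta$ is bounded below by a positive constant for large $J$.

In the shifted model, sum (17) over $\rho$ to get $\sum_a\mathbb E|F_a|\le Kn(J\Delta+1)$. Put $\ell=\lfloor J^{2/3}\rfloor$. For $0\le a\le n-J-\ell$, let
$$I_a=\{a+1,\dots,a+\ell\}\cup\{a+J+1,\dots,a+J+\ell\},$$
with positive signs on the first interval and negative signs on the second. The signed sum of $g(X_i)$ over $I_a$ equals $F_a-F_{a+\ell}$. There are $k\ge n/2$ such sets. Each has size $L=2\ell$, and every position lies in at most $L\le2kL/n$ of them. Lemma 5 and (16) give
$$c\le K\sqrt{\ell\Delta}+K\,\frac{J\Delta+1}{\sqrt\ell}=O\Big(\sqrt{J^{2/3}\Delta}+J^{2/3}\Delta+J^{-1/3}\Big).$$
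Hence $J^{2/3}\Delta$ is bounded below by a positive constant for large $J$. In both models, letting $\Delta$ decrease to the gap finishes the proof. ∎

## VI. Conclusion

For AVCs with distinct rows, blocks of four symbols guarantee a positive maximum error capacity, even when the block grid is unknown, and blocks of three do not. For the same class, (6) is the block-restricted capacity once $J\ge2|\mathcal S|-1$. With long blocks, every finite AVC approaches its compound capacity. For the binary-input channels of Remark 4, losing synchronization increases the gap from order $1/J$ to order $J^{-2/3}$. We have not decided whether (6) holds for all AVCs with distinct rows when $|\mathcal S|-1\le J\le2|\mathcal S|-2$. Nor have we found the logarithmic coefficient when no optimal input has full support.

## Appendix

We first prove the general capacity bounds and then the three probabilistic lemmas of Section V.

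*Proof of Lemma 2.* Let $(X,X')$ attain $I_\sim(p)$. For each pair $(x,x')$ in its support, choose state distributions $\lambda,\lambda'$ as in Definition 4, and draw $Y$ from the common mixture.

We can generate $Y$ by drawing a state $S$ from $\lambda$ and using $V_S(X)$. Thus $I(X;Y)\ge I_*(p)$. We can also generate it by drawing $S'$ from $\lambda'$ and using $V_{S'}(X')$. Thus $I(X;Y|X')\le H(S')\le\log M$. Together these give
$$I_*(p)\le I(X;X')+I(X;Y|X')\le I_\sim(p)+\log M.$$
Lemma 1 now yields (2).

For (3), let $X$ have law $\mu$, let $S$ depend arbitrarily on $X$, and draw $Y$ from $V_S(X)$. Since $\Pr(S=s,Y=y)\le(\mu V_s)(y)$,
$$H(S,Y)-H(Y|X,S)\ge\mathbb E\,D(V_S(X)\|\mu V_S).$$
Also $H(Y)\ge H(S,Y)-\log M$ and $H(Y|X)\le H(Y|X,S)+\log M$. So $I_*(\mu)$ is at least the minimum in (3) less $2\log M$. Now apply (2).

For (4), let the jammer answer $x$ with a minimizing state $s(x)\in\mathcal S'$. Put $\bar Q=|\mathcal S'|^{-1}\sum_{s\in\mathcal S'}Q_s$. For every input distribution,
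$$I(X;Y)\le\mathbb E\,D(V_{s(X)}(X)\|\bar Q)\le\mathbb E\,D(V_{s(X)}(X)\|Q_{s(X)})+\log M.$$
This bounds $R(\mathcal V)$, and hence $C(\mathcal V)$. ∎

*Proof of Lemma 3.* Choose $d+1$ affinely independent points in the support. Let $m$ be the number of summands taking one of these values. Except with exponentially small probability, $m\ge ck$. Condition on the positions and values of all other summands. The counts of the chosen points are then multinomial with $m$ trials. By affine independence, only $O(1)$ count vectors put the sum in the given ball. By Stirling's formula, each has probability $O(m^{-d/2})$. ∎

*Proof of Lemma 4.* Drop one coordinate of $N(X^k)-kp$, which is minus the sum of the others. What remains is a centered random walk $\Sigma_k$ with nonsingular step covariance. Put $\ell=\lceil J^{2/3}\rceil$.

By the central limit theorem, there is $c>0$ such that, for large $\ell$, the vector $\Sigma_\ell$ lies in each given orthant with probability at least $2c$. By Kolmogorov's inequality, there is $b$ with $\Pr(\max_{k\le\ell}\|\Sigma_k\|_\infty>b\sqrt\ell)\le c$.

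Divide time into segments of length $\ell$. Given the past, a segment has probability at least $c$ of satisfying both of the following conditions:

- The walk stays within $b\sqrt\ell$ of its position at the start of the segment.
- Its total increment lies in an orthant opposite to one containing that position.

If all $\lceil J/\ell\rceil$ segments satisfy them, induction shows that every segment ends in $[-b\sqrt\ell,b\sqrt\ell]^{|\mathcal X|-1}$. The whole walk then stays within $2b\sqrt\ell$ of zero. This has probability at least $c^{\lceil J/\ell\rceil}\ge\exp(-KJ^{1/3})$. ∎

*Proof of Lemma 5.* Write $\varepsilon=D(P_{Y^n}\|q^{\otimes n})/n$, and let $\Gamma$ be the second term in (14). Since the rows of $V$ are independent, there is $f:\mathcal Y\to\mathbb R$ with mean $g(x)$ under $V(x)$ for every $x$. Let $\nu(x)$ be the variance of $f$ under $V(x)$, and put $\nu_0=\langle p,\nu\rangle$. Under $q$, the function $f$ has mean zero and variance $\nu_1=\nu_0+\langle p,g^2\rangle>\nu_0$. Define
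$$\Phi(y^n):=\frac1k\sum_{a=1}^k\cos\Big(L^{-1/2}\sum_{i\in I_a}\epsilon_{a,i}f(y_i)\Big).$$

Let $\xi_1,\dots,\xi_L$ be independent, centered and bounded by a fixed constant. By Taylor's formula, the characteristic function of $\xi_i$ at $L^{-1/2}$ is $\exp(-\operatorname{Var}\xi_i/2L)+O(L^{-3/2})$. Multiplying these and taking real parts gives
$$\mathbb E\cos\Big(L^{-1/2}\sum_i\xi_i\Big)=\exp\Big(-\frac1{2L}\sum_i\operatorname{Var}\xi_i\Big)+O(L^{-1/2}).\tag{18}$$
In particular, $\mathbb E_{q^{\otimes n}}\Phi=e^{-\nu_1/2}+O(L^{-1/2})$.

Next apply (18), conditionally on $X^n$, to the variables $\epsilon_{a,i}(f(Y_i)-g(X_i))$. The cosine is 1-Lipschitz and the exponential is convex, so
$$\mathbb E\Phi(Y^n)\ge e^{-\langle\bar p,\nu\rangle/2}-\Gamma-O(L^{-1/2}),\qquad\bar p:=\frac1{kL}\sum_a\sum_{i\in I_a}P_{X_i}.$$
Each position has weight at most $2/n$ in $\bar p$. Convexity and the chain rule give
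$$D(\bar pV\|q)\le\frac2n\sum_iD(P_{Y_i}\|q)\le2\varepsilon.$$
By Pinsker's inequality and the independence of the rows, $\|\bar p-p\|_1=O(\sqrt\varepsilon)$. Hence $e^{-\langle\bar p,\nu\rangle/2}\ge e^{-\nu_0/2}-O(\sqrt\varepsilon)$.

Marton's transportation inequality [20] states that $P_{Y^n}$ and the product law $q^{\otimes n}$ have a coupling with expected Hamming distance at most $n\sqrt\varepsilon$. Changing one coordinate changes $\Phi$ by $O(\sqrt L/n)$. The two expectations of $\Phi$ therefore differ by $O(\sqrt{L\varepsilon})$. Altogether,
$$0<e^{-\nu_0/2}-e^{-\nu_1/2}\le\Gamma+O(\sqrt{L\varepsilon})+O(L^{-1/2}).$$
For sufficiently large $L_0$, this implies (14). ∎
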